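# Controllability of Measures in Nonsmooth Dynamical Systems: Shaping Distributions with a Frictionless Wall

Claude

*Autonomous unpublished manuscript*

**Abstract.** An open-loop input acts on the law of a linear system only through its mean. This article shows that a convex state constraint can make the whole law controllable. We study $\dot x\in f(x)+u(t)-\mathcal N_S(x)$ in dimension $n\ge2$, where $f$ is Lipschitz, $S$ is a convex body with $C^3$ boundary, and the input has no prescribed amplitude bound. A probability measure is approximately reachable from every absolutely continuous initial law if and only if its support can be approximately covered by images of arbitrarily small sets. One sequence of inputs then serves all these initial laws. For $f(x)=Ax$ and strictly convex $S$, every target is reachable in this sense if and only if all eigenvalues of $A$ have positive real part and, for some constant $u_0$, the field $Ax+u_0$ points nowhere strictly inward. From a bounded density, accuracy $\varepsilon$ in the Wasserstein distance then takes time $O(\log(1/\varepsilon))$, which is optimal in the worst case. When the control is a moving convex set, approximate controllability from compactly supported atomless laws to compactly supported targets is equivalent to a condition on pairs of points. For a linear rotation with sufficiently weak uniform expansion in a ball, Kalman's rank condition is necessary and sufficient, so one scalar input can be enough.

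**Keywords:** Nonsmooth dynamical systems, Sweeping processes, Continuity equation, Ensemble controllability.

## 1. Introduction

When the initial state of a control system is random, an open-loop input moves a probability measure. The same happens when many identical particles receive one common signal. A basic question is which measures can be produced. For $\dot x=Ax+Bu$ there are very few, since the law at time $T$ is always a translate of the image of the initial law under $e^{TA}$.

In this article, we ask this question for the constrained systems

$$\dot x\in f(x)-\mathcal N_{S(t)}(x),\tag{1}$$

where $\mathcal N_{S(t)}$ is the normal cone to a convex set. These are the perturbed sweeping processes, which originate with Moreau (1977). The control is either the set $S(t)$ itself, or an input acting inside a fixed set:

$$\dot x\in f(x)+u(t)-\mathcal N_S(x).\tag{2}$$

The evolution of measures under (1) was studied by Di Marino et al. (2016) for $f=0$. Chhatoi et al. (2024) treated Lipschitz $f$, using three formalisms that all lead to the push-forward by the flow. They illustrate how a moving square concentrates a measure, and they propose optimal control of such measures as the next step. Control through a moving half-space was considered by Colombo et al. (2012), and Bressan et al. (2019) used sweeping processes to control evolving sets.

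Controllability of the continuity equation, discussed by Brockett (2012), has been obtained in two main ways. One lets the control depend on the state (Duprez et al., 2019). The other uses a sufficiently rich family of nonlinear vector fields (Agrachev and Sarychev, 2020; Ruiz-Balet and Zuazua, 2023; Agrachev and Kazandjian, 2026). Neither applies to (2) with linear $f$. The closest work on walls is that of Shahrokhi et al. (2016). They describe the few shapes obtained by pressing a swarm against frictionless walls, and then use infinite friction to position finitely many robots one at a time. We know of no earlier result in which frictionless contact makes the continuity equation controllable.

Such contact may appear able only to concentrate mass, since it never increases a distance. Our main contribution is to show that it can produce any distribution at a small scale. The only remaining obstruction is whether the drift can enlarge a small set. This leads to four results.

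The first (Theorem 1) characterizes the measures that (2) can approach from every absolutely continuous law, for any Lipschitz drift and any $C^3$ convex body. The answer depends only on the support of the target, and the inputs can be chosen without knowing the initial law.

The second (Theorem 2) gives an explicit necessary and sufficient test for linear or strongly monotone drifts in strictly convex bodies. It also gives the optimal order of the steering time from bounded densities. For example, $\dot x\in x+u(t)-\mathcal N_S(x)$ in a disc carries any density arbitrarily close to any probability measure on the disc.

The third (Theorem 3) concerns (1) with compactly supported measures. Every atomless law can be steered close to every target exactly when $f$ drives some pair of points apart at each distance.

The fourth (Theorem 4) shows that full actuation is not essential. In a ball, with a linear rotation and weak uniform expansion, Kalman's condition decides controllability of the law.

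Our construction passes through a scalar variable, as do the coding schemes for narrow neural networks of Park et al. (2021) and Kim et al. (2024). Those networks can use arbitrary affine maps and oblique projections onto half-spaces. A frictionless wall supplies only nonexpansive maps, and in (2) it is curved, so a different mechanism is needed. We draw the mass into a thread and wind the thread around the target.

## 2. Preliminaries and Overview

### 2.1 Measure Evolution

**Assumption 1.** We have $n\ge2$, and $f:\mathbb R^n\to\mathbb R^n$ is Lipschitz with constant $L_f>0$.

**Assumption 2.** The set $S$ in (2) is compact and convex, with nonempty interior and $C^3$ boundary.

We write $\mathbf n$ for the outward unit normal of $S$, $D$ for its diameter, and $\mathbb B(x,r)$ for a closed ball. An *input* is a bounded measurable function on some interval $[0,T]$. No bound is fixed in advance.

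System (2) has a unique absolutely continuous solution from each point of $S$. The same holds for (1), from each point of $S(0)$, if $S(t)$ is closed, convex and Lipschitz in the Hausdorff distance (Edmond and Thibault, 2006; Brogliato and Tanwani, 2020). Solutions of (2) satisfy

$$\dot x=f(x)+u-\lambda\mathbf n(x),\qquad 0\le\lambda\le|f(x)+u|,$$

with $\lambda=0$ in the interior. Since the normal cone is monotone, the flow map $X^u_t$ is $e^{L_ft}$-Lipschitz. The law at time $t$ is $\mu_t=(X_t^u)_\#\mu_0$.

A measure $\mu^\star\in\mathcal P(S)$ is *approximately reachable* from $\mu_0$ if $\inf_{u,T}W_1(\mu_T,\mu^\star)=0$. The system is *approximately controllable* if this holds for every $\mu^\star$ and every absolutely continuous $\mu_0\in\mathcal P(S)$.

### 2.2 Fast Inputs

Let $\mathcal G$ be the semigroup of flow maps of (2) with $f=0$ and piecewise constant inputs. Its elements are nonexpansive, so approximation errors at most add up under composition. The input $u\equiv v$ on $[0,1]$ sends $x$ to $x+v$ whenever both points lie in $S$. We call this map the *translation* by $v$.

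**Lemma 1.** For $\Phi\in\mathcal G$ and $\tau>0$, there is an input such that $\sup_S|X^u_\tau-\Phi|\le\tau\max_S|f|$.

*Proof.* The system without drift is invariant under a change of time scale, so a rescaled input produces $\Phi$ on $[0,\tau]$. The corresponding solutions $x$ and $y$, with and without drift, satisfy $\frac12\frac{d}{dt}|x-y|^2\le|f(x)|\,|x-y|$. ∎

### 2.3 Discrete Targets

It suffices to treat targets $\hat\mu=\frac1N\sum_{k=1}^N\delta_{x_k}$, with repetitions allowed. Indeed, partition the compact support of $\mu^\star$ into $O(\varepsilon^{-n})$ cells of diameter at most $\varepsilon$ and round their masses. This gives $W_1(\hat\mu,\mu^\star)\le C\varepsilon$, with $N=\lceil\varepsilon^{-n-1}\rceil$ and $x_k\in\operatorname{supp}\mu^\star$.

Suppose that a map $F$ sends disjoint sets $E_k$ into $\mathbb B(x_k,\eta)$, and that $F_\#\mu_0$ and $\hat\mu$ are supported in a set of diameter $D$. Coupling as much of $E_k$ as possible with $x_k$ gives

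$$W_1(F_\#\mu_0,\hat\mu)\le\eta+D\sum_k\big(\tfrac1N-\mu_0(E_k)\big)_+ .\tag{3}$$

The sets $E_k$ will be preimages of intervals

$$I_k=[s_{k-1},s_k-\theta],\qquad 0=s_0<\dots<s_N=1,\qquad 0<\theta\le\min_k(s_k-s_{k-1}).\tag{4}$$

Let $\sigma\in\mathcal P([0,1])$ be atomless and let $\varepsilon\in(0,1)$. Taking its quantiles for the $s_k$, and $\theta$ small, we obtain

$$\sigma(I_k)\ge(1-\varepsilon)/N\quad\text{for all }k.\tag{5}$$

If $\sigma$ has density at most $M$, we can take $\theta=\varepsilon/(MN)$.

Section 3 shows how flat walls send the pieces $I_k$ of a segment to prescribed points. Section 4 does the same with the curved wall of $S$, at a small scale. Section 5 uses the drift to enlarge the result.

## 3. Flat Walls

For a point $z$ and a unit vector $\nu$, let

$$\Pi_{z,\nu}(x)=x-\langle x-z,\nu\rangle_+\,\nu .$$

Let $\mathcal H$ be the semigroup generated by these half-space projections. It contains the orthogonal projection onto any line or cube.

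### 3.1 Bending a Segment

Let $v,v'$ be orthonormal and $\vartheta\in[0,\pi/2]$. The *bend* at $z$ is the partially defined map that

- fixes the quadrant $\{x:\langle x-z,v\rangle\le0\le\langle x-z,v'\rangle\}$, and
- sends $z+sv$ to $z+s(\cos\vartheta\,v+\sin\vartheta\,v')$ for $s\ge0$.

The next lemma is a one-sided version of the familiar fact that many nearby projections approximate a rotation (see, e.g., Aharonov and Vardi, 1980).

**Lemma 2.** Let $\nu_i=\sin(i\vartheta/m)\,v-\cos(i\vartheta/m)\,v'$. On the domain of the bend, the map $\Pi_{z,\nu_m}\circ\dots\circ\Pi_{z,\nu_1}$ differs from it by at most $2|x-z|/m$.

*Proof.* Each factor fixes the quadrant. Put $d_i=\cos(i\vartheta/m)v+\sin(i\vartheta/m)v'$. The $i$-th factor sends $z+sd_{i-1}$ to $z+s\cos(\vartheta/m)d_i$. Finally, $\cos^m(\vartheta/m)\ge1-2/m$. ∎

Two bends at an endpoint turn a segment into any direction. Turning about one endpoint and then about the other moves the first endpoint to any point within twice the length of the segment. Thus finitely many bends carry a segment rigidly to any position. Two right-angle bends at the midpoint fold a segment in half.

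### 3.2 Winding a Segment

Set $a=7\sqrt n$ and $g=4a+8$.

**Proposition 1.** Let $J:[0,1]\to\mathbb R^n$ be an affine parametrization of a segment of length $\Lambda$, and let $I_k$ be as in (4). Let $\{y_1,\dots,y_N\}$ have diameter at most $\delta=\theta\Lambda/g$. After renumbering these points, for every $\eta>0$ there is $G\in\mathcal H$ with $G(J(I_k))\subset\mathbb B(y_k,\eta)$ for all $k$.

*Proof.* By Lemma 2 and nonexpansiveness, it suffices to send each $J(I_k)$ exactly to $y_k$ using finitely many bends and half-space projections. We call the moving image of the segment the *thread*.

Take $\delta$ as the unit of length and one of the $y_k$ as the origin. All the $y_k$ then lie in the unit ball. For a unit vector $v$, the set $\{e:|\langle e,v\rangle|<t\}$ has spherical measure $O(t)$. A union bound therefore gives a unit vector $e_1$ and a numbering such that

$$\langle y_k-y_i,e_1\rangle\ge c_nN^{-2}|y_k-y_i|\qquad(i<k),\tag{6}$$

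where $c_n>0$ depends only on $n$. Choose a unit vector $e_2\perp e_1$, and write $(\xi_1,\xi_2)$ for $\xi_1e_1+\xi_2e_2$. Also choose an orthonormal basis $\omega_1,\dots,\omega_n$ with $\langle\omega_l,e_1\rangle=n^{-1/2}$ for every $l$.

We proceed in $N$ cycles. Before cycle $k$, the following holds:

- for $i<k$, the piece $I_i$ is at $y_i$;
- each parameter $s\ge s_{k-1}$ is at $(a+\Lambda(s-s_{k-1}),2)$.

A rigid motion arranges this for $k=1$. We do not track the gaps between the pieces already placed.

Since $\Lambda(s_k-s_{k-1})\ge\Lambda\theta=g$, there is $b\ge a$ such that the rectangle $[-a,b]\times[-2,2]$ has perimeter $\Lambda(s_k-s_{k-1})$. The piece $I_k$ then has length $2(b-a)$. Cycle $k$ winds the thread once clockwise around this rectangle, in four steps.

*(a) Bend at $(b,2)$ and then at $(b,-2)$.* Both bends are by a right angle, and their fixed quadrants contain the rectangle and the unit ball. The piece $I_k$ now lies in $[a,b]\times[-2,2]$. The *tail*, meaning the parameters $s\ge s_k$, lies at $(-3a-4-\Lambda(s-s_k),-2)$.

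*(b) Apply $\Pi_{z,\omega_1},\dots,\Pi_{z,\omega_n}$ with $z=y_k+4\sqrt n\,e_1$.* Every point $x$ of the piece $I_k$ satisfies $\langle x-z,\omega_l\rangle\ge7-4-3=0$ for all $l$. Hence the whole piece is sent to $z$. On the other hand, for $x$ in the unit ball or in the tail,

$$\langle x-y_k-te_1,\omega_l\rangle\le-1\qquad\text{for all }t\ge3\sqrt n.\tag{7}$$

These points do not move.

*(c) Apply $\Pi_{y_k,e_1}$.* This sends $z$ to $y_k$. It fixes $y_1,\dots,y_{k-1}$ by (6). It also fixes the tail, on which $\langle x-y_k,e_1\rangle\le-1$.

*(d) Bend at $(-a,-2)$ and then at $(-a,2)$.* These right-angle bends fix the unit ball and bring the tail to $(a+\Lambda(s-s_k),2)$. This completes the induction. ∎

**Remark 1.** For each bend in (a) and (d), the unit ball satisfies $\langle x-z,v\rangle\le-1$ and $\langle x-z,v'\rangle\ge1$. It therefore satisfies $\langle x-z,\nu_i\rangle\le-1$ for all the normals in Lemma 2.

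## 4. Curved Walls

In this section, $n\ge2$, Assumption 2 holds, and constants depend only on $S$ unless stated otherwise. There is $\rho>0$ such that $\mathbb B(p-\rho\mathbf n(p),\rho)\subset S$ for all $p\in\partial S$. We place the origin so that $\mathbb B(0,\rho)\subset S$.

### 4.1 Contact with the Boundary

**Lemma 3.** Let $\mathbb B(q,\rho')\subset S$, $p\in\partial S$, $\nu=\mathbf n(p)$ and $|h|\le\rho'$. The solution of $\dot\gamma\in p-q-\mathcal N_S(\gamma)$ with $\gamma(0)=q+h$ satisfies

$$|\gamma(1)-p|\le|h|,\qquad|\gamma(1)-p-\Pi_{0,\nu}(h)|\le C|h|^2,$$

where $C$ depends on $S$ and $\rho'$.

*Proof.* Comparison with the solution for $h=0$ gives $|\gamma(t)-q-t(p-q)|\le|h|$. This proves the first bound.

By convexity, the free path $\bar\gamma(t)=q+h+t(p-q)$ stays in $S$ until time $1-|h|/\rho'$. The wall acts only after that time, when $|\gamma-p|\le C|h|$. Put $k(t)=\int_0^t\lambda$. Since $\lambda\le D$ and $\mathbf n$ is Lipschitz,

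$$\gamma(t)=\bar\gamma(t)-k(t)\nu+O(|h|^2).$$

The inequalities $\langle\gamma(1)-p,\nu\rangle\le0$ and $k\ge0$ give $k(1)\ge\langle h,\nu\rangle_+-C|h|^2$.

If $k(1)>0$, let $t_1$ be the last time at which $\gamma\in\partial S$. Smoothness of the boundary gives $\langle\gamma(t_1)-p,\nu\rangle\ge-C|h|^2$. As $\langle\bar\gamma(t),\nu\rangle$ increases with $t$,

$$k(1)=k(t_1)\le\langle\bar\gamma(t_1)-p,\nu\rangle+C|h|^2\le\langle h,\nu\rangle+C|h|^2.$$

In all cases, $k(1)=\langle h,\nu\rangle_++O(|h|^2)$. ∎

**Lemma 4.** For $|z|\le\rho/2$ and $|\nu|=1$, there is $P_{z,\nu}\in\mathcal G$ such that, for $|x-z|\le\rho/2$:

1. $|P_{z,\nu}(x)-\Pi_{z,\nu}(x)|\le C|x-z|^2$;
2. $P_{z,\nu}(x)=x$ if $\langle x-z,\nu\rangle\le-|x-z|^2/(2\rho)$;
3. $P_{z,\nu}(x)=z$ if $x=z+t\nu$ with $t\ge0$.

*Proof.* Choose $p$ with $\mathbf n(p)=\nu$, and set $q=p-\rho\nu$. Apply the inputs $q-z$, $p-q$ and $z-p$, each for unit time.

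With $h=x-z$, the first input takes $x$ to $q+h$. The second takes this point to $\gamma(1)$, as in Lemma 3. The third takes $\gamma(1)$ to $z+\gamma(1)-p$, since that point lies in $\mathbb B(0,\rho)$. Item 1 follows.

The condition in item 2 says that $p+h\in\mathbb B(q,\rho)$, so the wall never acts. In item 3, the trajectory reaches $p$ along the normal and rests there. ∎

### 4.2 Drawing the Thread

A constant input drives all the mass toward one boundary point. The next lemma shows that, after rescaling, one coordinate stays spread out. Its proof is in Appendix A.

**Lemma 5.** There are $p\in\partial S$, a unit vector $w$ and a Borel function $\ell:S\to[0,1]$ with the following properties.

1. The image under $\ell$ of Lebesgue measure on $S$ has bounded density.
2. For every small $r>0$, the input $u\equiv\mathbf n(p)$, applied for a suitable time, gives $Z_r\in\mathcal G$ such that, on $S$,
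$$|Z_r(x)-p|\le Cr,\qquad|\langle w,Z_r(x)-p\rangle-r(\ell(x)-\tfrac12)|\le Cr^2.$$

If $S$ is a ball, any $p\in\partial S$ can be used.

For $j\ge0$, put $\ell_j=\operatorname{dist}(2^j\ell,2\mathbb Z)\in[0,1]$. This is the normalized position along the thread after it has been folded $j$ times. For every absolutely continuous $\mu_0$,

$$(\ell_j)_\#\mu_0\longrightarrow\mathrm{Leb}_{[0,1]}\quad\text{in total variation.}\tag{8}$$

Indeed, $\ell_\#\mu_0$ has a density. If that density is a dyadic step function, the two sides of (8) are equal for large $j$. The general case follows by approximation in $L^1$. This is an instance of Poincaré's method of arbitrary functions.

### 4.3 Placement at a Small Scale

**Proposition 2.** There is $c>0$, depending only on $S$, with the following property. Let $j\ge0$, let $I_k$ be as in (4), and let $\{y_1,\dots,y_N\}\subset S$ have diameter at most

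$$\delta=c\,(2^{-j}\theta)^5.$$

After renumbering these points, for every $\eta>0$ there is $\Phi\in\mathcal G$ such that $|\Phi(x)-y_k|\le\eta$ whenever $\ell_j(x)\in I_k$.

It is essential that $\delta$ does not depend on $\eta$, because the later enlargement may amplify errors by much more than $1/\delta$.

*Proof.* By ending with a translation, we may assume that one of the $y_k$ is the origin. Put $\beta=2^{-j}\theta$ and $r=g\delta/\beta=gc\beta^4$. We take $c$ small throughout.

*(1) Preparing the thread.* Apply $Z_r$ and translate by $-p+rw/2$. Then approximate the projection onto $\mathbb Rw$ by $2(n-1)$ maps $P_{0,\nu}$. Each $x$ is now within $Cr^2$ of $r\ell(x)w$.

We compare the subsequent motion with the following *ideal* motion of the segment $[0,rw]$. It is folded $j$ times, turned into the direction $e_1$, translated to its starting position, and wound as in Proposition 1. The folded segment has length $g\delta/\theta$, as required there, and $x$ has parameter $\ell_j(x)$ on it. All tracked ideal positions and all points $z$ lie in $\mathbb B(0,Cr)$.

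*(2) Accumulated error.* Replace each bend by $m=\lceil r^{-1/2}\rceil$ projections, and each $\Pi_{z,\nu}$ by $P_{z,\nu}$. By Lemmas 2 and 4, a bend adds an error of at most $C(r/m+mr^2)\le Cr^{3/2}$. The same bound holds for step (b). There are $O(N+j)=O(1/\beta)$ such operations, so the total error is at most

$$C\beta^{-1}r^{3/2}\le Cc^{1/2}\delta\le\delta/2.\tag{9}$$

We also have $Cr^2\le\delta$. Lemma 4(2) therefore gives the following rule: *if an ideal position $x$ satisfies $\langle x-z,\nu\rangle\le-\delta$, then $P_{z,\nu}$ fixes it exactly.*

*(3) Removing the error.* Set $z_i=y_k+(3+2^{-i})\sqrt n\,\delta e_1$ for $i\ge0$. After step (b) of cycle $k$, the actual piece $I_k$ lies in $\mathbb B(z_0,\delta/2)$, by (9). We insert further maps before step (c).

Suppose that the piece lies in $\mathbb B(z_i,2^{-i-1}\delta)$. On this ball, $\langle x-z_{i+1},\omega_l\rangle\ge0$ for every $l$. The $n$ projections $\Pi_{z_{i+1},\omega_l}$ thus send the ball to $z_{i+1}$. By Lemma 4(1), the corresponding maps $P_{z_{i+1},\omega_l}$ bring it within

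$$C4^{-i}\delta^2\le2^{-i-2}\delta$$

of $z_{i+1}$. Repeat this until $2^{-i-1}\delta\le\eta$.

Now apply $P_{y_k,e_1}$. It sends $z_i$ exactly to $y_k$ by Lemma 4(3), so it sends the piece into $\mathbb B(y_k,\eta)$.

By (7), step (c) and the rule above, all these maps fix the ideal tail exactly. They add nothing to its error, however many are used, and (9) remains valid.

*(4) Preserving the pieces already placed.* Every map used afterwards fixes $y_k$ exactly. For bends this follows from Remark 1, and for maps with normals $\omega_l$ it follows from (7). For $P_{y_{k'},e_1}$ with $k'>k$, it follows from (6) and Lemma 4(2), since $N^2\delta\le c$. These maps are nonexpansive, so the piece stays in $\mathbb B(y_k,\eta)$. ∎

## 5. Controllability Criteria

### 5.1 Reachable Measures

Call a set $K\subset S$ *magnifiable* if, for every $\varepsilon>0$, there are a set $Y\subset S$ of diameter at most $\varepsilon$ and an input such that $K\subset X^u_T(Y)+\mathbb B(0,\varepsilon)$.

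**Theorem 1.** Consider (2) under Assumptions 1 and 2. For $\mu^\star\in\mathcal P(S)$, the following are equivalent.

1. The measure $\mu^\star$ is approximately reachable from every absolutely continuous $\mu_0$.
2. There is one sequence of inputs $u_j$, on intervals $[0,T_j]$, such that $W_1((X^{u_j}_{T_j})_\#\mu_0,\mu^\star)\to0$ for every absolutely continuous $\mu_0$.
3. The support of $\mu^\star$ is magnifiable.

In particular, (2) is approximately controllable if and only if $S$ is magnifiable.

*Proof.* Item 2 implies item 1.

Assume item 1, and let $\mu_0$ be uniform on a ball $Y\subset S$ of diameter at most $\varepsilon$. Cover $\operatorname{supp}\mu^\star$ by finitely many open balls of radius $\varepsilon/2$ centered on it. If $\mu_T$ is close enough to $\mu^\star$, each ball has positive $\mu_T$-mass and so meets $X_T^u(Y)$. This gives item 3.

Assume item 3, and fix $j\ge1$. Choose $\hat\mu$ with $x_k\in\operatorname{supp}\mu^\star$ and $W_1(\hat\mu,\mu^\star)\le1/j$. Take $s_k=k/N$ and $\theta=1/(jN)$, and let $\delta$ be as in Proposition 2.

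By item 3, there are an input $u$ and points $y_k$, forming a set of diameter at most $\delta$, such that $|X_T^u(y_k)-x_k|\le1/j$. After renumbering, Proposition 2 and Lemma 1 give an input that sends $\ell_j^{-1}(I_k)$ into $\mathbb B(y_k,e^{-L_fT}/j)$. Let $u_j$ be this input followed by $u$. It does not depend on $\mu_0$. By (3),

$$W_1\big((X^{u_j}_{T_j})_\#\mu_0,\mu^\star\big)\le\frac{3+D}{j}+D\,\|(\ell_j)_\#\mu_0-\mathrm{Leb}\|_{TV}.$$

This tends to zero by (8). For the last assertion, take $\mu^\star$ uniform on $S$ and note that subsets of magnifiable sets are magnifiable. ∎

### 5.2 Explicit Conditions and Steering Time

Consider the condition

$$\text{there is }u_0\in\mathbb R^n\text{ such that }\langle f(x)+u_0,\mathbf n(x)\rangle\ge0\text{ for all }x\in\partial S.\tag{10}$$

Recall that $f$ is *strongly monotone* if $\langle f(x)-f(y),x-y\rangle\ge\alpha|x-y|^2$ for some $\alpha>0$ and all $x,y$.

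**Theorem 2.** Consider (2) under Assumptions 1 and 2, with $S$ strictly convex.

1. Condition (10) is necessary for approximate controllability. It is sufficient if $f$ is strongly monotone.
2. If $f(x)=Ax$, the system is approximately controllable if and only if (10) holds and all eigenvalues of $A$ have positive real part.
3. Suppose that the system is approximately controllable, with $f$ linear or strongly monotone, and that $\mu_0$ has bounded density. For every $\mu^\star$ and $\varepsilon\in(0,\frac12)$, some input achieves $W_1(\mu_T,\mu^\star)\le\varepsilon$ with $T\le C\log(1/\varepsilon)$. The constant does not depend on $\mu^\star$ or $\varepsilon$. This order is optimal when $\mu_0$ is uniform and $\mu^\star$ consists of two distinct atoms of equal mass.

*Proof.* We split the proof into five parts.

*(1) Sufficiency.* By (10) and Nagumo's invariance theorem (Aubin and Cellina, 1984), the flow of $\dot x=-f(x)-u_0$ maps $S$ into itself. Let $Y_T$ be the image of $S$ at time $T$. Under either hypothesis on $f$,

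$$\operatorname{diam}Y_T\le Ce^{-\alpha T}\quad\text{for some }\alpha>0.\tag{11}$$

The reversed trajectories solve (2) with $u\equiv u_0$, so $X_T^u(Y_T)=S$. Theorem 1 applies.

*(2) Necessity of (10).* We use the following observation. Let $\Psi$ be a smooth function on $S^m$ that vanishes on the diagonal and has maximum $\Psi^*>0$. Suppose that, for some $\varepsilon_0\in(0,\Psi^*)$, we have $\dot\Psi\le0$ along any $m$ solutions with a common input whenever $\Psi>\Psi^*-\varepsilon_0$. Solutions that start close together then never exceed this level. They cannot approach a maximizer, so $S$ is not magnifiable.

If (10) fails, the half-spaces $\{u:\langle f(p)+u,\mathbf n(p)\rangle\ge0\}$, for $p\in\partial S$, have empty intersection. Those whose normals are plus or minus a coordinate vector have compact intersection. Hence finitely many of the half-spaces already have empty intersection. Farkas' lemma gives points $p_i$ and weights $a_i>0$ with

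$$\sum_ia_i\mathbf n(p_i)=0,\qquad\sum_ia_i\langle f(p_i),\mathbf n(p_i)\rangle<0.$$

Let $\Psi=\sum_ia_i\langle x_i,\mathbf n(p_i)\rangle$. It vanishes on the diagonal and has a positive maximum. By strict convexity, its only maximizer is $(p_i)_i$. The input cancels in its derivative:

$$\dot\Psi=\sum_ia_i\langle f(x_i),\mathbf n(p_i)\rangle-\sum_ia_i\lambda_i\langle\mathbf n(x_i),\mathbf n(p_i)\rangle.$$

This is negative near the maximizer, so the observation applies.

*(3) Necessity of the spectral condition.* Suppose that $\zeta^\top A=\chi\zeta^\top$, with $\zeta\in\mathbb C^n\setminus\{0\}$ and $\operatorname{Re}\chi\le0$. Write

$$\Psi(x,y)=|\zeta^\top(x-y)|^2=\langle M(x-y),x-y\rangle,$$

with $M$ real and positive semidefinite. The input cancels in $\dot\Psi$, and the drift contributes $2\operatorname{Re}\chi\,\Psi\le0$.

At any maximizer, $M(x-y)\ne0$. Thus $x,y\in\partial S$, and $M(x-y)$ is a positive multiple of both $\mathbf n(x)$ and $-\mathbf n(y)$. By compactness, the two contact terms in $\dot\Psi$ are nonpositive when $\Psi$ is close to $\Psi^*$. The observation applies again.

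*(4) Upper bound on the time.* Take $N=\lceil\varepsilon^{-n-1}\rceil$ and $\hat\mu$ as in Section 2.3. The measure $\ell_\#\mu_0$ has bounded density, so it satisfies (5) with $\theta=c'\varepsilon/N$. Proposition 2, with $j=0$, has $\delta\ge c''\varepsilon^{5(n+2)}$.

By (11), $\operatorname{diam}Y_T\le\delta$ for some $T\le C\log(1/\varepsilon)$. Let $y_k\in Y_T$ be the preimages of the $x_k$. By Proposition 2 and Lemma 1, we can send $\ell^{-1}(I_k)$ into $\mathbb B(y_k,\varepsilon e^{-L_fT})$ in time at most one. Then apply $u_0$ for time $T$. By (3), the final error is $O(\varepsilon)$. Rescaling $\varepsilon$ gives the claim.

*(5) Lower bound on the time.* Let $\mu_0$ be uniform, $\mu^\star=\frac12(\delta_{x_1}+\delta_{x_2})$ and $d=|x_1-x_2|$. Suppose that $W_1(\mu_T,\mu^\star)\le\varepsilon$. Let $\psi(x)$ be $|X_T^u(x)-x_1|$ truncated to $[d/3,2d/3]$. Testing $W_1$ with 1-Lipschitz functions gives

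$$\inf_{b\in\mathbb R}\int|\psi-b|\,d\mu_0\ge\frac d6-\varepsilon,\qquad\mu_0\{d/3<\psi<2d/3\}\le\frac{3\varepsilon}d.$$

The gradient of $\psi$ is bounded by $e^{L_fT}$ and vanishes almost everywhere outside the latter set. The $L^1$ Poincaré inequality on $S$ yields $d/6-\varepsilon\le Ce^{L_fT}\varepsilon/d$. Hence $T\ge L_f^{-1}\log(1/\varepsilon)-O(1)$ as $\varepsilon\to0$. ∎

### 5.3 Control by a Moving Set

We now take as control in (1) a Lipschitz family of compact convex sets with $\operatorname{supp}\mu_0\subset S(0)$. Its Lipschitz constant is not prescribed.

**Theorem 3.** Under Assumption 1, the following are equivalent.

1. System (1) can steer every compactly supported atomless probability measure arbitrarily close, in $W_1$, to every compactly supported probability measure.
2. For every $r>0$, there are $x,y$ with $|x-y|=r$ and $\langle f(x)-f(y),x-y\rangle>0$.

In this case, it suffices to use a large fixed ball cut by one moving hyperplane.

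*Proof.* Suppose that item 2 fails for some $r$, and let $d(t)$ be the distance between two solutions. When $d>r$, split the segment between them into pieces of lengths $r$ and $d-r$. This gives $\dot d\le L_f(d-r)$. By Gronwall's lemma, a support of diameter at most $r$ keeps that property. So item 1 fails.

Now assume item 2. Let $\mathcal F$ be the semigroup generated by $\mathcal H$ and the flow maps $\varphi_t$, $t\ge0$, of $f$.

*(1) Realizing the maps.* On a compact set, each element of $\mathcal F$ is a uniform limit of flow maps of (1). To obtain $\varphi_t$, use a large ball $\mathbb B(0,R)$. To obtain $\Pi_{z,\nu}$, use $\mathbb B(0,R)\cap\{\langle x,\nu\rangle\le b(t)\}$, where $b$ moves quickly from $R$ to $\langle z,\nu\rangle\in[-R/2,R]$ and back. This family is Lipschitz. Without drift it produces $\Pi_{z,\nu}$ on the compact set, and the proof of Lemma 1 bounds the effect of the drift.

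*(2) Stretching a segment.* Let $J'$ be a nondegenerate segment, and put $r^*=\sup_{F\in\mathcal F}\operatorname{diam}F(J')$. If $F(J')$ contains two points at distance $r$, its projection onto the line through them contains a segment of length $r$.

Suppose that $r^*<\infty$, and choose $x,y$ as in item 2 at distance $r^*$. For some small $t>0$, we have $|\varphi_t(x')-\varphi_t(y')|>r^*$ for all $x'$ near $x$ and $y'$ near $y$. Take a segment of length close to $r^*$ in an image of $J'$. Move its endpoints near $x$ and $y$ as in Section 3.1, and apply $\varphi_t$. This contradicts the definition of $r^*$. Hence images of $J'$ contain arbitrarily long segments.

*(3) Steering the measure.* Fix $\hat\mu$ and $\varepsilon\in(0,1)$. By Fubini's theorem, for almost every unit vector $w$, the set $\{(x,y):\langle w,x-y\rangle=0\}$ is $\mu_0\otimes\mu_0$-null. Projection onto $\mathbb Rw$ then gives an atomless measure on a segment $J$. Choose intervals satisfying (5) for this measure, and let $\delta$ be as in Proposition 1.

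Let $J'$ have length $\delta$. Stretch it by part (2), and apply Proposition 1 to a sufficiently long segment in its image. This gives $F\in\mathcal F$ and $y_k\in J'$ with $|F(y_k)-x_k|<\varepsilon$.

Apply Proposition 1 to $J$ and these $y_k$, with $\eta$ small. Follow this by $F$ and by the projection onto a fixed cube containing the $x_k$. By (3), the error is $O(\varepsilon)$. ∎

### 5.4 Systems with Fewer Inputs

**Theorem 4.** Let $S$ be the unit ball of $\mathbb R^n$, $n\ge2$. Let $\Omega$ be skew-symmetric, let $B\in\mathbb R^{n\times m}$, and consider

$$\dot x\in(\alpha I+\Omega)x+Bu(t)-\mathcal N_S(x).$$

There is $\alpha_0>0$, depending on $(\Omega,B)$, such that for $0<\alpha<\alpha_0$ this system is approximately controllable if and only if $\operatorname{rank}[B,\Omega B,\dots,\Omega^{n-1}B]=n$.

*Proof.* Suppose that the range $V$ of the Kalman matrix is a proper subspace. Both $V$ and $V^\perp$ are invariant under $\Omega$. The orthogonal reflection fixing $V$ therefore commutes with every flow map. A law invariant under this reflection stays invariant, so the system is not approximately controllable.

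Assume now the rank condition. By the proof of Lemma 1, we may use maps in $\mathcal G$ with inputs in $\operatorname{ran}B$ as instantaneous operations. In the rotating frame $y=e^{-t\Omega}x$, the system is

$$\dot y\in\alpha y+e^{-t\Omega}Bu-\mathcal N_S(y).$$

*(1) Choice of $\alpha_0$.* Let $Q(t)$ be the orthogonal projection onto $\operatorname{ran}e^{-t\Omega}B$. For a unit vector $\nu$, the function $|Q(t)\nu|=|Q(0)e^{t\Omega}\nu|$ cannot vanish on an interval. By compactness, there is $\rho_1\in(0,1)$ such that, for each unit $\nu$, every time interval of length one contains a $t$ with $|\nu-Q(t)\nu|\le\rho_1$.

Without the constraint, the minimum-energy input joins $y_0\in S$ to $y_1$ in unit time with $|y(t)-y_0|\le C(|y_1-y_0|+\alpha)$. Here $C$ is independent of the starting time and of $\alpha\in[0,1]$. Divide a segment into $K$ equal steps, with $K$ large, and take $\alpha_0$ small. Any two points of $\mathbb B(0,\rho_1)$ can then be joined in time $K$ inside $\mathbb B(0,(1+\rho_1)/2)$.

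*(2) Reduction to flat walls.* Fix an absolutely continuous $\mu_0$ and a target $\hat\mu$ with all $x_k$ in the open ball. Let $\varepsilon>0$ satisfy $|x_k|<1-2\varepsilon$ for all $k$. Use Lemma 5 with $p\in\operatorname{ran}B$, and choose intervals satisfying (5) for $\ell_\#\mu_0$.

Put $\Lambda=2g/\theta$. Proposition 1, preceded by the projection onto $\mathbb Rw$, gives $G\in\mathcal H$ such that

$$|G(\xi)-x_k|\le\varepsilon\quad\text{whenever }\langle w,\xi\rangle\in\Lambda(I_k-\tfrac12).$$

There are arbitrarily large $T$ with $\|e^{T\Omega}-I\|\le\varepsilon$. For such a $T$, put $\xi=e^{\alpha(T-t)}y$. All constants below are independent of $T$.

At time zero, apply $Z_r$ with $r=\Lambda e^{-\alpha T}$, and translate by $-p$. The positions $\xi$ are then bounded, and $\langle w,\xi\rangle=\Lambda(\ell-\frac12)+O(e^{-\alpha T})$. They stay constant as long as $u=0$ and $|y|<1$.

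*(3) Realizing a factor $\Pi_{z,\nu}$ of $G$.* Wait for at most one time unit, until a time $t$ at which $q=\nu-Q(t+K)\nu$ satisfies $|q|\le\rho_1$. Steer the reference point with $\xi=z$ to $y=q$ in time $K$. Apply the instantaneous inputs $\nu-q$ and $q-\nu$, which lie in $\operatorname{ran}Q(t+K)$. Then steer the reference point back to $\xi=z$ in time $K$.

All particles stay within $O(e^{-\alpha T})$ of the reference point in the variable $y$. For large $T$, they therefore meet the wall only during the instantaneous inputs. At other times, their offsets from the reference point are constant in the variable $\xi$. By Lemma 3, the net effect is

$$\xi\longmapsto\Pi_{z,\nu}(\xi)+O(e^{-\alpha T}).$$

*(4) Conclusion.* All the factors of $G$ are realized within a time bounded independently of $T$. Afterwards set $u=0$. For large $T$, a particle with $\ell(x)\in I_k$ has $|\xi-x_k|\le2\varepsilon$. It stays in the open ball until time $T$, when its position $e^{T\Omega}\xi$ is within $3\varepsilon$ of $x_k$. Inequality (3) completes the proof. ∎

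## 6. Examples

**The ball.** For $f(x)=Ax$ in the unit ball, adding (10) at $x$ and $-x$ shows that it is equivalent to $A+A^\top\succeq0$. Under this condition, an eigenvalue is imaginary exactly when its eigenvector lies in $\ker(A+A^\top)$. By the Hautus test, (2) is thus approximately controllable if and only if $A+A^\top\succeq0$ and the pair $(A+A^\top,A)$ is observable.

**The shape of the set.** Let $A=\begin{pmatrix}1&3\\0&1\end{pmatrix}$. System (2) is not approximately controllable in a disc, because $A+A^\top$ is indefinite. It is approximately controllable in the ellipse $\{x^\top Px\le1\}$, where $A^\top P+PA=I$.

**A stable drift.** For linear $f$, the condition of Theorem 3 says that $A+A^\top$ has a positive eigenvalue. This holds for the Hurwitz matrix $\begin{pmatrix}-1&3\\0&-1\end{pmatrix}$. With a moving wall, transient growth is therefore enough.

**The role of the assumptions.** Let $f(x)=x$. In the square $[-1,1]^2$, the coordinates evolve separately, so product measures remain product measures. Smoothness of the boundary therefore cannot simply be dropped. On an interval, all flow maps are truncated affine maps, so $n\ge2$ is needed. A flow cannot split an atom, so the initial laws in Theorem 3 must be atomless.

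## 7. Conclusion

In dimension at least two, a smooth frictionless convex wall and a common input can arrange any density, approximately, into any sufficiently small pattern. Controllability of measures then reduces to the ability of the drift to enlarge small sets. We obtained explicit criteria for linear and strongly monotone drifts in strictly convex bodies, and for all Lipschitz drifts with moving sets.

The results are approximate, and the constructions use large inputs or fast walls. Theorem 1 describes the targets common to all absolutely continuous initial laws, and the reachable set of a particular law may be larger. Describing that set, imposing a fixed input bound, and classifying the polytopes in which controllability is possible remain open.

## Appendix A. Proof of Lemma 5

Choose $p\in S$ farthest from some interior point, and put $\nu=\mathbf n(p)$. Then $S$ lies in a ball whose boundary touches it at $p$. Hence $p$ is the only point with normal $\nu$, and the shape operator $H=d\mathbf n(p)$ is positive definite. For a ball, every boundary point has these two properties.

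*Sliding motion.* Let $\phi_t$ be the flow on $\partial S$ of the $C^2$ tangent field $V=\nu-\langle\nu,\mathbf n\rangle\mathbf n$. Along this flow,

$$\tfrac d{dt}\langle\nu,\mathbf n\rangle=\langle V,d\mathbf n\,V\rangle\ge0,\qquad\tfrac d{dt}\langle\nu,\phi_t\rangle=|V|^2.$$

Thus the compact set $\Gamma=\{q\in\partial S:\langle\nu,\mathbf n(q)\rangle\ge0\}$ is forward invariant. The only zero of $V$ in $\Gamma$ is $p$, and $dV(p)=-H$. By LaSalle's principle, $\Gamma$ lies in the open basin of attraction $U$ of $p$, and it converges to $p$ uniformly.

For $x\in S$, put $\tau(x)=\max\{t\ge0:x+t\nu\in S\}\le D$ and $q(x)=x+\tau(x)\nu\in\Gamma$. By uniqueness, the solution of $\dot x\in\nu-\mathcal N_S(x)$ starting at $x$ equals $\phi_{t-\tau(x)}(q(x))$ for $t\ge\tau(x)$.

*The slowest mode.* We use the standard construction of the dominant eigenfunction of a sink (see Mauroy et al., 2013). Near $p$, take as coordinate the tangential component $\xi$ of $q-p$. Then

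$$\dot\xi=-H\xi+R(\xi),\qquad|R(\xi)|\le C|\xi|^2,\qquad\|dR(\xi)\|\le C|\xi|.$$

Let $\kappa>0$ be the least eigenvalue of $H$, with unit eigenvector $w$. For small $\xi_0$, Gronwall's lemma gives $|\xi(t)|\le C|\xi_0|e^{-\kappa t}$ and $\|\partial\xi(t)/\partial\xi_0\|\le Ce^{-\kappa t}$. Moreover,

$$e^{\kappa t}\langle w,\xi(t)\rangle=\langle w,\xi_0\rangle+\int_0^te^{\kappa s}\langle w,R(\xi(s))\rangle\,ds.$$

The integrand is $O(|\xi_0|^2e^{-\kappa s})$, and its derivative in $\xi_0$ is $O(|\xi_0|e^{-\kappa s})$. The left side therefore converges in $C^1$, at rate $e^{-\kappa t}$, to a function $\ell^0$ with gradient $w$ at $p$.

The identity $\ell^0=e^{\kappa t}\ell^0\circ\phi_t$ extends $\ell^0$ to $U$. Since each $\phi_t$ is a diffeomorphism, $d\ell^0$ vanishes nowhere on $U$. Cover $\Gamma$ by finitely many charts in which $\ell^0$ is a coordinate. This shows that, for Borel $E\subset\mathbb R$, the surface measure of $\{q\in\Gamma:\ell^0(q)\in E\}$ is at most $C\,\mathrm{Leb}(E)$.

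*Definition of $\ell$.* Put $\tilde\ell(x)=e^{\kappa\tau(x)}\ell^0(q(x))$. This is a bounded Borel function. Uniformly in the initial point $x\in S$, the solution satisfies

$$|x(t)-p|\le Ce^{-\kappa t},\qquad\langle w,x(t)-p\rangle=e^{-\kappa t}\tilde\ell(x)+O(e^{-2\kappa t}).$$

The set $\{\tilde\ell\in E\}$ lies in the image of

$$\{(q,\tau)\in\Gamma\times[0,D]:\ell^0(q)\in e^{-\kappa\tau}E\}$$

under the map $(q,\tau)\mapsto q-\tau\nu$, whose Jacobian is at most one. Its volume is therefore at most $C\,\mathrm{Leb}(E)$.

Finally, choose $M>\sup|\tilde\ell|$, and set $\ell=\frac12+\tilde\ell/(2M)$ and $r=2Me^{-\kappa t}$. Both assertions follow. ∎
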